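# Exact Capacity of Dense Sequence Memories with Correlated Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $N$ binary neurons with asymmetric Hebbian couplings of degree $d$ can replay order $N^d/\log N$ independent patterns without error. Real sequences are correlated in time and across neurons. We find the capacity, with its exact constant, for every sign-symmetric, exponentially mixing stationary source of full support, apart from one borderline case. The capacity is of order $N^d/\log N$, or of order $N^{(d+s)/2}$ for an odd integer $s<d$, or bounded. In the first regime the usual union bound can give the wrong constant, and the right one is that of a two-level random energy model. We then show that a temporally filtered covariance rule restores order $N^d/\log N$ for every $d\ge2$, even for biased sources. For slowly changing Markov sequences, its capacity exceeds the independent-pattern value by a factor approaching $2d-1$.

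## 1 Introduction

Successive frames of a film or a movement resemble one another, and so do neighbouring parts of one frame. A theory of sequence memory should say how this redundancy affects the length of the sequences that a network can store.

For independent patterns the classical Hopfield network has error-free capacity of order $N/\log N$ [1, 2]. Nonlinear interaction functions raise this to a higher power of $N$ or to an exponential [3, 4]. Chaudhry, Zavatone-Veth, Krotov and Pehlevan [5] carried this idea over to sequences with their DenseNet. For degree $d$ and independent fair bits, they obtained the single-transition and full-sequence capacities
$$
P_T\sim\frac{N^d}{2(2d-1)!!\log N},\qquad P_S\sim\frac{N^d}{2(d+1)(2d-1)!!\log N}. \tag{1}
$$
They proved these as lower bounds. They also observed that recall of correlated images fails far below (1), and listed the capacity for correlated patterns as an open problem.

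The closest rigorous work on correlations is that of Löwe [6]. He proved lower bounds for the pairwise Hopfield model with Markov dependence either across patterns or across neurons. For dense networks, biased patterns have been treated by signal-to-noise and replica-symmetric calculations [7]. We know of no earlier exact capacity for a dense sequence memory with dependent patterns.

In this paper we replace independence by a mixing condition that allows spatial and temporal dependence together, and we prove matching upper and lower bounds. The law (1) is a special case. Correlations can change its constant, its ratio $P_T/P_S$, and its exponent. We also give a learning rule that restores the exponent, and find the capacity of that rule. Proofs are in the appendices.

## 2 DenseNets for Correlated Sequence Storage

The neurons are the $N$ sites of a cube $\Lambda\subset\mathbb Z^D$, with $D$ fixed. A **source** is a random field $\xi=(\xi_x^\mu)_{x\in\mathbb Z^D,\,\mu\in\mathbb Z}$ with values $\pm1$ and three properties.

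- **(S1) Stationarity.** Its law is invariant under shifts of space and time.
- **(S2) Full support.** Every configuration of finitely many bits has positive probability.
- **(S3) Mixing.** For some $K$ and all finite $I,J\subset\mathbb Z^{D+1}$, the joint law of $(\xi|_I,\xi|_J)$ is within total variation distance $K(|I|+|J|)^Ke^{-\operatorname{dist}(I,J)/K}$ of the product of its marginals.

Distances are in the maximum norm. A source is **symmetric** if $-\xi$ has the same law as $\xi$.

Condition (S3) holds if each bit agrees, except with probability exponentially small in $k$, with a function of an i.i.d. field within distance $k$. This covers the following examples, where $0\le\rho<1$.

- **Markov source.** Independently at each site, $\xi_x^{\mu+1}$ copies $\xi_x^\mu$ with probability $\rho$ and is otherwise a fresh fair bit.
- **Moving source.** The same, but copying $\xi_{x-z}^\mu$ for a fixed velocity $z\neq0$.
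- **Thresholded Gaussian fields.** Take an exponentially decaying moving average of Gaussian white noise, add independent white noise, and threshold at any level.

The patterns, or frames, are $\boldsymbol\xi^\mu=(\xi_i^\mu)_{i\in\Lambda}$. With $n=N-1$, the DenseNet storing $\boldsymbol\xi^1\to\dots\to\boldsymbol\xi^{P+1}$ is
$$
T(\mathbf S)_i=\operatorname{sgn}\Big[\sum_{\nu=1}^P\xi_i^{\nu+1}f\big(m_i^\nu(\mathbf S)\big)\Big],\qquad m_i^\nu(\mathbf S)=\frac1n\sum_{j\ne i}\xi_j^\nu S_j. \tag{2}
$$

### 2.1 Sequence capacity

Transition $\mu$ is *recalled* if $T(\boldsymbol\xi^\mu)=\boldsymbol\xi^{\mu+1}$. Fix $c\in(0,1)$. Following [5], $P_S$ is the largest $P\le2^N$ for which all $P$ transitions are recalled with probability at least $1-c$. The capacity $P_T$ is defined likewise for one transition, which we take to be $\mu_*=\lceil P/2\rceil$. An empty maximum is zero. No result below depends on $c$ or on the value of $\operatorname{sgn}0$.

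Put $\bar\xi=\mathbb E\xi_0^0$ and $\eta=(\xi-\bar\xi)/\sqrt{1-\bar\xi^2}$, so that $\eta=\xi$ for symmetric sources. Define
$$
C(x,k)=\mathbb E[\eta_0^0\eta_x^k],\qquad r_k=C(0,k),\qquad q_k=\sum_xC(x,0)C(x,k).
$$
For $f(x)=x^d$, three effects govern recall.

**Nearby frames** reduce the worst-case signal to
$$
\Delta=1-\sum_{k\neq0}|r_k|^d. \tag{3}
$$

**Distant frames** produce fluctuations. Let $(G_k)$ be a centered stationary Gaussian sequence with autocovariance $q$. Set $e_d=\mathbb EG_0^d$ and
$$
a=e_d^2\sum_kr_k,\qquad b=\sum_kr_k\operatorname{cov}(G_0^d,G_k^d). \tag{4}
$$
We have $a\ge0$ and $b>0$ (Appendix A). The variance $a$ belongs to a part of the crosstalk that all transitions share at a given neuron. The variance $b$ belongs to the rest. The largest crosstalk in the sequence is governed by
$$
\Gamma=\max_{0\le u\le1}\Big(\sqrt{au}+\sqrt{b(d+1-u)}\Big)^2=
\begin{cases}(d+1)(a+b),&da\le b,\\ (\sqrt a+\sqrt{db})^2,&da>b.\end{cases} \tag{5}
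$$

**Predictability from other neurons** can give the crosstalk a nonzero mean. For finite $A\subset\mathbb Z^D\setminus\{0\}$, let $\chi(A)=\mathbb E[\xi_0^1\prod_{x\in A}\xi_x^0]$. Let $s$ be the least $|A|$ with $\chi(A)\ne0$, or $\infty$ if there is none. For a symmetric source a finite $s$ is odd, and we put
$$
U(v)=\sum_{|A|=s}\chi(A)\prod_{x\in A}v_x,\qquad \|U\|=\max_{v\in\{\pm1\}^{\mathbb Z^D}}U(v).
$$
The series converges absolutely (Appendix C.2). For $s=1$ we have $\|U\|=\sum_{x\neq0}|C(x,1)|$.

### 2.2 Polynomial DenseNet

**Theorem 1.** *Fix a symmetric source and an integer $d\ge1$. Let $f(x)=x^d$ and $N\to\infty$.*

*(i) If $\Delta>0$, and either $d$ is even or $s\ge d$, then*
$$
P_T\sim\frac{\Delta^2N^d}{2(a+b)\log N},\qquad P_S\sim\frac{\Delta^2N^d}{2\Gamma\log N}. \tag{6}
$$

*(ii) If $\Delta>0$, $d$ is odd and $s<d$, then*
$$
P_T\sim P_S\sim\frac{(d-s)!!\,\Delta}{d!\,q_0^{(d-s)/2}\,\|U\|}\;N^{(d+s)/2}. \tag{7}
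$$

*(iii) If $\Delta<0$, then $P_T$ and $P_S$ remain bounded.*

*The same holds if the sequence is closed into a cycle by replacing $\boldsymbol\xi^{P+1}$ with $\boldsymbol\xi^1$, as in [5].*

*Independent bits.* Here $\Delta=1$, $s=\infty$, $a+b=(2d-1)!!$ and $da\le b$ (Appendix C.4). We recover (1), with matching upper bounds.

*Independent frames with spatial correlations.* The law (1) holds with $N^d$ replaced by $(N/q_0)^d$, where $q_0=\sum_xC(x,0)^2$.

*Markov source.* Here $r_k=q_k=\rho^{|k|}$, $s=\infty$ and $\Delta=(1-3\rho^d)/(1-\rho^d)$. The capacity has order $N^d/\log N$ if $\rho^d<1/3$, and is bounded if $\rho^d>1/3$. For $d=2$,
$$
a=\frac{1+\rho}{1-\rho},\qquad b=2\,\frac{1+\rho^3}{1-\rho^3}.
$$
Thus $2a>b$ for $0<\rho<1/\sqrt3$, and $P_S$ exceeds the union-bound value $P_T/3$ by a constant factor.

*Moving source with $\rho>0$.* Each frame consists of independent fair bits, and so does the history of each neuron. For even $d$, the law (1) holds unchanged. For odd $d\ge3$, however,
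$$
P_T\sim P_S\sim\frac{N^{(d+1)/2}}{\rho\,d!!}.
$$
Arbitrarily weak motion therefore changes the exponent. Degree four stores order $N^4/\log N$ frames, while degree five stores only order $N^3$.

### 2.3 Exponential DenseNet

Every fixed degree fails on a sufficiently slow Markov source. The exponential interaction does not.

**Theorem 2.** *For the Markov source and $f(x)=e^{n(x-1)}$,*
$$
\frac1N\log P_S\to\alpha(\rho):=\min\Big\{\frac12\log2,\ \log\frac2{1+\rho}\Big\}.
$$
*At any larger exponential rate, with probability tending to one, no map of $\{\pm1\}^\Lambda$ to itself recalls the sequence.*

At $\rho=0$ this is the rate $\frac12\log2$ familiar from the static model [4]. Because patterns repeat, it is below the Gaussian estimate in [5]. Temporal correlation leaves the rate unchanged up to $\rho=\sqrt2-1$.

### 2.4 Filtered covariance rule

We now allow any source, including biased ones. Choose a finitely supported real filter $w=(w_k)$ and set
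$$
y_i^\nu=\sum_kw_k(\xi_i^{\nu+1+k}-\bar\xi),\qquad g_k=\sum_lw_{k-l}\,r_l^d,\qquad \theta=\bar\xi\sum_kg_k.
$$
Use the standardized overlap $m_i^\nu(\mathbf S)=n^{-1}\sum_{j\ne i}\eta_j^\nu(S_j-\bar\xi)/\sqrt{1-\bar\xi^2}$. For deterministic $\mathbf S$, let $\Phi_i(\mathbf S)=\mathbb E[y_i^0m_i^0(\mathbf S)^d]$. The rule is
$$
T_w(\mathbf S)_i=\operatorname{sgn}\Big[\theta+\sum_{\nu=1}^P\big(y_i^\nu\,m_i^\nu(\mathbf S)^d-\Phi_i(\mathbf S)\big)\Big]. \tag{8}
$$
It still has degree $d$, and each learning increment uses a bounded number of consecutive frames. It does require the moments of the source. When neurons are independent, $\Phi_i=0$.

Subtracting the mean increment follows the covariance rule [8]. The filter is a time-local relative of the pseudoinverse rule [9, 5]. For (8), the frames at the two ends serve as padding, so $P_S$ refers to the transitions $\log N\le\mu\le P-\log N$.

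**Theorem 3.** *Fix any source and $d\ge1$. Let $\Delta_w=g_0-\sum_{k\neq0}|g_k|$. Define $a,b,\Gamma$ by (4) and (5), with $r_k$ replaced by $R_k=\mathbb E[y_0^0y_0^k]$.*

*(i) If $\Delta_w>0$, the capacities of (8) satisfy (6) with $\Delta_w$ in place of $\Delta$.*

*(ii) If $d\ge2$, a filter with $\Delta_w>0$ always exists.*

With a suitable filter, correlation can increase the capacity.

**Corollary 4.** *For the Markov source and $d\ge2$, take the three-term filter*
$$
w_0=\frac{1+\rho^{2d}}{1-\rho^{2d}},\qquad w_{\pm1}=-\frac{\rho^d}{1-\rho^{2d}}.
$$
*Then $\Delta_w=1$. As $N\to\infty$ and then $\rho\uparrow1$, the ratios of $P_T$ and $P_S$ to their values in (1) both tend to $2d-1$.*

## 3 MixedNets

The single-step MixedNet analyzed in [5], with both degrees equal to $d$ and independent fair bits, is the case $y_i^\nu=\xi_i^\nu+\lambda\xi_i^{\nu+1}$ of (8). For $\lambda>1$, the Gaussian approximation and union bound in [5] predict
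$$
P_T\sim\frac{(\lambda-1)^2N^d}{2[(\lambda^2+1)(2d-1)!!+2\lambda e_d^2]\log N},\qquad P_S\sim\frac{P_T}{d+1}.
$$

**Corollary 5.** *The prediction for $P_T$ holds for every $d$, and that for $P_S$ holds for every $d\ne2$. For $d=2$ the sequence capacity has a strictly larger constant:*
$$
P_S\sim\frac{(\lambda-1)^2N^2}{2\big(\lambda+1+2\sqrt{\lambda^2+1}\big)^2\log N}.
$$

## 4 Discussion and Future Directions

Correlations affect the DenseNet through nearby frames, through the mean of the crosstalk, and through its covariance. The first two effects can destroy the scaling law (1), and rule (8) removes them. The third changes only the constants.

Other recent work is complementary. Mishima, Sakata and Mimura [10] use generating functionals to study recall with errors for independent patterns. Stojnic [11] and Callegaris and Kabashima [12] study associative-memory dynamics with correlated patterns. Tang, Barron and Bogacz [13] use implicit whitening for sequences. Burns [14] found experimentally that anti-Hebbian auto-association helps video recall, which agrees with the sign of $w_{-1}$ in Corollary 4.

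The maximum in (5) is that of Derrida's generalized random energy model [15]. Our reduction to it combines classical blocking with the smooth-maximum form of Lindeberg's method [16, 17].

Theorem 1 leaves open the case $\Delta=0$ and sources without sign symmetry. We have also not treated long-range correlations, corrupted cues, or the exponential network beyond the Markov source.

## Appendix A. Crosstalk for Correlated Patterns

Appendices A and B concern rule (8), for any source and any nonzero filter. Constants $K$ may change from line to line and depend on fixed parameters, but not on $N$ or $P$.

We first check the constants in (4). By (S3), $C(x,k)$ decays exponentially in $|x|+|k|$. The sequences $r$ and $R$ are positive definite, and their Fourier transforms satisfy $\hat R=(1-\bar\xi^2)|\hat w|^2\hat r$. The sequence $q$ is also positive definite. Indeed, it is the limiting autocovariance of $N^{-1/2}\sum_{j\in\Lambda}\eta_j^k\tilde\eta_j^0$, where $\tilde\eta$ is an independent copy of $\eta$.

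Entrywise powers of these sequences are positive definite by Schur's product theorem. All are nonzero and decay exponentially. Their Fourier transforms are therefore nonnegative and analytic, with finitely many zeros. The Hermite expansion gives
$$
\operatorname{cov}(G_0^d,G_k^d)=\sum_{l=1}^dc_lq_k^l,\qquad c_l\ge0,\quad c_d>0. \tag{A.1}
$$
Hence $b>0$ by Parseval's identity, and $a=e_d^2\hat R(0)\ge0$.

### A.1 Concentration and moments

Let $P=P(N)\ge N^{1/4}$ be any sequence, and put $\ell=\lceil\log^2P\rceil$. Write $\tilde O(x)$ for $O(\ell^Kx)$. A quantity is *negligible* if it is smaller than every fixed power of $1/P$. An event is *overwhelming* if its complement has negligible probability. Our bounds are uniform in the indices, so overwhelming events may be intersected over all neurons and times. "With high probability" means with probability tending to one.

We use two operations repeatedly.

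- **Decoupling.** Suppose some sets of sites have total size $P^{O(1)}$ and mutual distances at least $\ell$. By iterating (S3), the restrictions of $\xi$ to them may be made independent, with unchanged marginals, at negligible cost in total variation.
- **Truncation.** Suppose a centered random vector has entries that are always $P^{O(1)}$, and at most $B$ in modulus on an overwhelming event. Set it to zero off that event and recenter it. Its entries are then at most $B$ plus a negligible amount. Its covariances, and its value on that event, change negligibly.

A *cue* is a possible value $v$ of $\boldsymbol\eta^0=(\eta_j^0)_{j\in\Lambda}$. For a deterministic cue, define
$$
X_i^\nu(v)=n^{-1/2}\sum_{j\ne i}\eta_j^\nu v_j,\qquad V_i^\nu(v)=y_i^\nu X_i^\nu(v)^d-\mathbb E[y_i^\nu X_i^\nu(v)^d].
$$
Random cues are substituted after taking this expectation. The argument of the sign in (8), at $\mathbf S=\boldsymbol\xi^\mu$, is
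$$
h_i^\mu=\theta+n^{-d/2}\sum_{\nu=1}^PV_i^\nu(\boldsymbol\eta^\mu).
$$

**Lemma A.1.** *Fix $x\in\mathbb Z^D$. For each cue $v$, neuron $i$, times $\mu,\nu\in[1,P]$ and set $J\subset[1,P]$, the following are overwhelming.*

*(a) $X_i^\nu(v)=\tilde O(1)$.*

*(b) $\sum_{j:\ j,\,j+x\in\Lambda\setminus\{i\}}\big(\eta_j^\mu\eta_{j+x}^\nu-C(x,\nu-\mu)\big)=\tilde O(\sqrt N)$.*

*(c) $\sum_{\nu\in J}V_i^\nu(v)$ and $\sum_{\nu\in J}y_i^\nu$ are $\tilde O(\sqrt{|J|})$.*

*Proof.* Split the summation index into $\tilde O(1)$ residue classes modulo $2\ell$, and decouple the terms in each class. By Hoeffding's inequality, a sum of $m$ independent centered terms bounded by $B$ exceeds $B\sqrt{\ell m}$ in modulus with probability at most $2e^{-\ell/2}$. This proves (a), (b) and the claim for $y$.

By (a), $\mathbb E|X_i^\nu(v)|^d=\tilde O(1)$, and the event $V_i^\nu(v)=\tilde O(1)$ is overwhelming. So the same argument applies to $V$ after truncation. ∎

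**Lemma A.2.** *Consider a joint cumulant of a fixed number of factors. Suppose $p$ of them are among $X_i^0(v),X_{i'}^k(v')$, and the others are among $y_i^0,y_{i'}^k$.*

*The cumulant is $O(N^{1-p/2})$ if there is no $y$ factor, and $O(N^{-p/2})$ otherwise. If factors from both times occur, these bounds gain a factor $e^{-|k|/K}$. Moreover, for fixed $p,p'\ge0$,*
$$
\operatorname{cov}\big(y_i^0X_i^0(v)^p,\ y_{i'}^kX_{i'}^k(v')^{p'}\big)=\mathbb E[y_i^0y_{i'}^k]\,\mathbb E[H^pH'^{p'}]+O(N^{-1/2}e^{-|k|/K}), \tag{A.2}
$$
*where $(H,H')$ is centered Gaussian with the covariance of $(X_i^0(v),X_{i'}^k(v'))$. Also $\mathbb EX_i^0(v)^p=\mathbb EH^p+O(N^{-1/2})$.*

*Proof.* Any $m$ sites with diameter $t>0$ can be split into two nonempty groups at distance at least $t/m$. The joint cumulant of $\eta$ at these sites is a polynomial in moments, and it would vanish if the groups were independent. By (S3) it is $O(e^{-t/K})$.

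Expand each factor linearly in $\eta$. With one site fixed, the sum of these bounds over the other sites is $O(1)$. It is $O(e^{-|k|/K})$ if both times occur. A factor $y$ fixes a site, up to boundedly many choices. Without such a factor there are at most $N$ choices. This proves the cumulant bounds.

By the moment–cumulant formula, the covariance in (A.2) is a sum of products of cumulants. The sum runs over partitions in which some part meets both groups of factors. Singletons contribute zero, and every other part contributes $O(1)$. A part contributes $O(N^{-1/2})$ if it contains three or more $X$ factors, or both an $X$ and a $y$. The remaining partitions pair the two $y$ factors and pair the $X$ factors arbitrarily. Wick's formula gives the main term. The last claim follows in the same way. ∎

Let $\mathcal T=[1,P]$ if $P\le N^d$, and $\mathcal T=\{\mu_*\}$ otherwise. Write $Q_{ik}(v,v')=\mathbb E[X_i^0(v)X_i^k(v')]$.

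**Lemma A.3.** *With high probability, and with a deterministic uniform error,*
$$
Q_{ik}(\boldsymbol\eta^\mu,\boldsymbol\eta^{\mu'})=q_k\mathbf 1\{\mu=\mu'\}+o(1) \tag{A.3}
$$
*for all $i,k$ and all $\mu,\mu'\in\mathcal T$ that are equal or at least $\ell$ apart.*

*Proof.* We have
$$
Q_{ik}(v,v')=\sum_xC(x,k)\,\frac1n\sum_{j:\ j,\,j+x\in\Lambda\setminus\{i\}}v_jv'_{j+x}.
$$
Suppose $P\le N^d$. For each fixed $x$, Lemma A.1(b) shows that the inner average at the given cues is uniformly $C(x,\mu'-\mu)+o(1)$. The averages are bounded and $C$ decays exponentially, so (A.3) follows.

For a single cue the statement does not involve $P$. By stationarity it follows from the case $P=N$. ∎

### A.2 Block decomposition

Fix $\delta\in(0,1/10]$ and let $L=\lfloor P^\delta\rfloor$. The *window* of $\mu$ consists of the frames at times within $\ell$ of $\mu$. The *blocks* of $\mu$ are those integer intervals
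$$
\big(\mu+tL+3\ell,\ \mu+(t+1)L-3\ell\big),\qquad t\in\mathbb Z,
$$
that lie in $[1,P]$. Their union $B_\mu$ depends only on $\mu$ modulo $L$, and omits $\tilde O(P^{1-\delta})$ times from $[1,P]$. Define
$$
Z_i^\mu=\frac1{\sqrt P}\sum_{\nu\in B_\mu}V_i^\nu(\boldsymbol\eta^\mu),\qquad Y_i^\mu=\frac{e_d}{\sqrt P}\sum_{\nu\in B_\mu}y_i^\nu,
$$
$$
\sigma_i^\mu=\theta+\sum_{\nu=1}^Pr_{\nu-\mu}^d\,y_i^\nu,\qquad \tau=\sqrt{P/n^d}.
$$

**Lemma A.4.** *On an overwhelming event, uniformly in $i$ and $\mu\in[1,P]$,*
$$
h_i^\mu=\sigma_i^\mu+\tau Z_i^\mu+o(1+\tau). \tag{A.4}
$$

*Proof.* Lemma A.1 gives $m_i^\nu(\boldsymbol\xi^\mu)=r_{\nu-\mu}+\tilde O(N^{-1/2})$ and $\Phi_i=\tilde O(N^{-d/2})$. So $\theta$ and the terms with $|\nu-\mu|\le3\ell$ contribute $\sigma_i^\mu+\tilde O(N^{-1/2})$. This error is $o(1)$ if $P\le N^{2d}$. Otherwise $\tau\ge P^{1/4}$, and the error is $o(\tau)$.

The blocks contribute $\tau Z_i^\mu$. For the remaining terms, decouple their frames from frame $\mu$ and condition on frame $\mu$. By Lemma A.1(c), they contribute $n^{-d/2}\tilde O(P^{(1-\delta)/2})=o(\tau)$. ∎

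**The conditional model.** Let $\mathcal M\subset\mathcal T$ be a set of times congruent modulo $L$. Decouple their windows and the sets of frames used by the individual blocks. Condition on windows for which (A.3) holds within $\mathcal M$.

The vector $(Z_i^\mu,Y_i^\mu)_{i\in\Lambda,\mu\in\mathcal M}$ is now a sum of at most $P$ independent centered vectors, one per block. By Lemma A.1(c), their entries are $\tilde O(\sqrt{L/P})$ on an overwhelming event. After truncation, all entries are at most $P^{-2/5}$ in modulus.

The covariances in (A.2) decay exponentially in $k$. The covariance of two sums over a block $J$ is therefore $|J|$ times the sum over all lags, plus $O(1)$. Since $|B_\mu|/P\to1$, equations (A.2) and (A.3) give, up to uniform errors $o(1)$,
$$
\begin{aligned}
&\operatorname{var}Z_i^\mu=a+b,\qquad \operatorname{var}Y_i^\mu=\operatorname{cov}(Z_i^\mu,Y_i^\mu)=a,\\
&\operatorname{cov}(Z_i^\mu,Z_i^{\mu'})=a\quad\text{if }\mu\neq\mu',\\
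&\operatorname{cov}(Z_i^\mu,Z_{i'}^{\mu'})=0\quad\text{if }|i-i'|\ge\log N.
\end{aligned} \tag{A.5}
$$
The last line uses $\sum_k|\mathbb E y_i^0y_{i'}^k|=o(1)$.

## Appendix B. Extremes of the Crosstalk

### B.1 Upper bound

**Proposition B.1.** *If $N^{1/4}\le P\le N^d$, then with high probability*
$$
\max_i|Z_i^{\mu_*}|\le(1+o(1))\sqrt{2(a+b)\log N},\qquad \max_{i,\mu}|Z_i^\mu|\le(1+o(1))\sqrt{2\Gamma\log N}.
$$

*Proof.* For each $\mu$, use the conditional model with $\mathcal M=\{\mu\}$. By Bernstein's inequality [18], a sum of independent centered terms of size $O(P^{-2/5})$ and total variance $v+o(1)$ exceeds $x=O(\sqrt{\log N})$ in modulus with probability at most $2\exp(-x^2/(2v+o(1)))$.

We apply this to each deviation event intersected with the event that its own cue satisfies (A.3). The exceptional probability in Lemma A.3 is then added only once.

A union bound over neurons gives the first claim. It also gives $\max_i|Y_i^{\mu_*}|\le(\sqrt a+o(1))\sqrt{2\log N}$. By Lemma A.1(c), $Y_i^\mu-Y_i^{\mu_*}=\tilde O(P^{-\delta/2})$. So the same bound holds for $\max_{i,\mu}|Y_i^\mu|$.

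Fix $t\in[0,1]$. By (A.5), $Z_i^\mu-(1-t)Y_i^\mu$ has variance $b+t^2a+o(1)$. A union bound over at most $N^{d+1}$ pairs gives
$$
\frac{\max_{i,\mu}|Z_i^\mu|}{\sqrt{2\log N}}\le(1-t)\sqrt a+\sqrt{(d+1)(b+t^2a)}+o(1).
$$
Take $t=1$ if $da\le b$, and $t=\sqrt{b/(da)}$ otherwise. In both cases the right side is $\sqrt\Gamma+o(1)$. ∎

### B.2 Lower bound

We need large crosstalk at places where the signal is weakest. Choose $\Lambda'\subset\Lambda$ of size $N^{1-o(1)}$, whose points are at least $\log N$ from each other and from the complement of $\Lambda$.

A *prescription* is a fixed assignment of signs to finitely many sites $(x,k)$. Call $(i,\mu)$ *marked* if $i\in\Lambda'$ and each corresponding bit $\xi_{i+x}^{\mu+k}$ has its prescribed sign. For $i\in\Lambda'$ this has a fixed probability $\pi>0$, by (S1) and (S2). For large $N$, marking is determined by the window of $\mu$.

**Proposition B.2.** *Fix a prescription. The following hold with high probability.*

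*(a) For any $P\ge N^{1/4}$, some marked pair $(i,\mu_*)$ has $Z_i^{\mu_*}\ge(1-o(1))\sqrt{2(a+b)\log N}$.*

*(b) If $P\le N^d$ and $P=N^{d-o(1)}$, some marked pair with $L\le\mu\le P-L$ has $Z_i^\mu\ge(1-\delta)\sqrt{2\Gamma\log N}$.*

*Proof.* **Counting marked pairs.** In (a), take $\mathcal M=\{\mu_*\}$. By (S3), the marking indicators have pairwise covariances $o(1)$. By Chebyshev's inequality, at least $\pi|\Lambda'|/2$ neurons are marked with high probability.

In (b), take $\mathcal M=L\mathbb Z\cap[L,P-L]$, which has size $N^{d(1-\delta)-o(1)}$. Decouple the windows and apply Hoeffding's inequality. With high probability, every $i\in\Lambda'$ is marked at $\pi|\mathcal M|/2$ or more times of $\mathcal M$.

Work in the conditional model, with windows that also satisfy these counts. The set of marked pairs with $\mu\in\mathcal M$ is now deterministic. Let $M\le NP$ be its size, and let $Z$ be the vector indexed by it.

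**Gaussian replacement.** Let $\mathcal G$ be centered Gaussian with the covariance of $Z$. Put $\beta=\log M$ and $F(z)=\beta^{-1}\log\sum_je^{\beta z_j}$, so that $\max z\le F(z)\le\max z+1$.

Let $\psi:\mathbb R\to[0,1]$ be a fixed smooth function, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. For any $x$, the third derivative of $\psi(F(\cdot)-x)$ in direction $u$ is at most $K\beta^2\|u\|_\infty^3$ in modulus.

Replace the block vectors one at a time by independent centered Gaussian vectors with the same covariances. The Taylor terms through second order cancel in expectation. Each block vector, and each Gaussian replacement, has $\mathbb E\|\cdot\|_\infty^3=\tilde O(P^{-6/5})$. There are at most $P$ blocks. Hence, for all $x$,
$$
\mathbb P[\max Z\le x]\le\mathbb P[\max\mathcal G\le x+2]+\tilde O(P^{-1/5}). \tag{B.1}
$$

**Comparison.** On the same index set, let $\mathcal G^*_{i\mu}=\sqrt a\,\zeta_i+\sqrt b\,\zeta_{i\mu}$, where all the $\zeta$ are independent standard normals. Differences of distinct coordinates of $\mathcal G^*$ have variance at least $2b>0$. By (A.5), the corresponding variances for $\mathcal G$ are at least $1-o(1)$ times as large.

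The Sudakov–Fernique inequality says that increasing all such variances cannot decrease the expected maximum [18]. Thus $\mathbb E\max\mathcal G\ge(1-o(1))\,\mathbb E\max\mathcal G^*$. Both maxima have variance $O(1)$, since the variance of a Gaussian maximum is at most the largest coordinate variance [18]. By (B.1), it remains to bound $\max\mathcal G^*$ from below.

**The two-level maximum.** In (a), $\mathcal G^*$ consists of $N^{1-o(1)}$ independent normals of variance $a+b$, and the claim follows.

In (b), fix $u\in[0,1)$. With high probability, $N^{1-u-o(1)}$ neurons have $\zeta_i\ge\sqrt{2u\log N}$. Their marked pairs carry $N^{1-u+d(1-\delta)-o(1)}$ independent variables $\zeta_{i\mu}$. Therefore, with high probability,
$$
\frac{\max\mathcal G^*}{\sqrt{2\log N}}\ge\sqrt{au}+\sqrt{b\,(1-u+d(1-\delta))}-o(1).
$$
The supremum over $u$ of the limiting right side is at least $\sqrt{(1-\delta)\Gamma}$, which exceeds $(1-\delta)\sqrt\Gamma$. ∎

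## Appendix C. Capacity of the Polynomial Networks

### C.1 Proof of Theorem 3

Let $P_T^*$ and $P_S^*$ be the claimed capacities, and fix $\varepsilon\in(0,1)$. For $\log N\le\mu\le P-\log N$, the definitions of $g$ and $\theta$ give
$$
\sigma_i^\mu=\sum_kg_k\xi_i^{\mu+1+k}+o(1).
$$
In particular, $\xi_i^{\mu+1}\sigma_i^\mu\ge\Delta_w-o(1)$.

*Recall.* Let $P=\lfloor(1-\varepsilon)P_S^*\rfloor$. By Proposition B.1, $\tau\max|Z_i^\mu|\le(\sqrt{1-\varepsilon}+o(1))\Delta_w$ with high probability. By (A.4), every required transition is then recalled. The same argument treats $\mu_*$ when $P=\lfloor(1-\varepsilon)P_T^*\rfloor$.

*Failure.* Given $\varepsilon'>0$, choose $k_0$ with $2\sum_{|k|>k_0}|g_k|<\varepsilon'$. Prescribe
$$
\xi_0^1=-1,\qquad \xi_0^{1+k}=\operatorname{sgn}g_k\quad(0<|k|\le k_0), \tag{C.1}
$$
taking $+1$ when $g_k=0$. A marked pair in the above range of times has target $-1$ and satisfies $\sigma_i^\mu\ge-\Delta_w-\varepsilon'$ for large $N$.

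If $P\ge(1+\varepsilon)P_T^*$, then (A.4) and Proposition B.2(a) give, with high probability, a marked neuron with
$$
h_i^{\mu_*}\ge-\Delta_w-\varepsilon'+\sqrt{1+\varepsilon}\,\Delta_w-o(1).
$$
This is positive for small $\varepsilon'$, so the transition fails.

If $(1+\varepsilon)P_S^*\le P\le N^d$, use Proposition B.2(b) in the same way, choosing $\delta$ with $(1-\delta)\sqrt{1+\varepsilon}>1$. If $P>N^d$, transition $\mu_*$ already fails. The sequence $P(N)$ was arbitrary, so the recall probability tends to zero uniformly over these ranges. This proves (i).

For (ii), recall that $\hat r$ is continuous and nonnegative, with finitely many zeros. For $d\ge2$, the transform of $(r_k^d)$ is the $d$-fold convolution of $\hat r$, so it is strictly positive. Its reciprocal is analytic and even, and has real summable Fourier coefficients. Let $w$ be a sufficiently long truncation of these coefficients. Then $\sum_k|g_k-\mathbf 1\{k=0\}|<1$, so $\Delta_w>0$. ∎

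### C.2 Proof of Theorem 1

Take $w_k=\mathbf 1\{k=0\}$. The field of (2) at $\boldsymbol\xi^\mu$ is $h_i^\mu+P\Phi_i(\boldsymbol\xi^\mu)$. Here $g_k=r_k^d$ and $\Delta_w=\Delta$. The bound $\xi_i^{\mu+1}\sigma_i^\mu\ge\Delta$ holds for all $\mu\in[1,P]$, so no padding is needed.

**The mean crosstalk.** If $d$ is even, then $\Phi_i=0$ by symmetry. If $s>d$, then $\Phi_i=0$ by expanding the power and using $\xi^2=1$.

Suppose now that $d$ is odd and $s\le d$. The moment–cumulant formula and induction on $|A|$ show that, for $|A|\le s$, the moment $\chi(A)$ equals the joint cumulant of $\xi_0^1$ and $(\xi_x^0)_{x\in A}$. The proof of Lemma A.2 then gives $\sum_{|A|=s}|\chi(A)|<\infty$. Thus $U$ is continuous, odd and nonzero, and $\|U\|=\max|U|>0$.

Let
$$
U_i(v)=\sum_{|A|=s,\ i+A\subset\Lambda}\chi(A)\prod_{x\in A}v_{i+x}.
$$
This is the average of a translate of $U$ over independent fair signs outside $\Lambda$. Hence $|U_i|\le\|U\|$.

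Write $X=X_i^0(v)$, and let $\kappa_t$ be the joint cumulant of $\xi_i^1$ and $t$ copies of $X$. For every $p$,
$$
\mathbb E[\xi_i^1X^p]=\sum_{t=0}^p\binom pt\kappa_t\,\mathbb EX^{p-t}.
$$
The left side vanishes for $p<s$. For $p=s$ it equals $s!\,n^{-s/2}U_i(v)$, because terms with repeated indices reduce to smaller sets. So $\kappa_t=0$ for $t<s$, and $\kappa_s=s!\,n^{-s/2}U_i(v)$.

By Lemma A.2, the terms with $t>s$ are $O(N^{-(s+1)/2})$. For cues satisfying (A.3), the same lemma gives $\mathbb EX^{d-s}=(d-s-1)!!\,q_0^{(d-s)/2}+o(1)$. Taking $p=d$, we obtain with high probability, uniformly in $i$ and $\mu\in\mathcal T$,
$$
\Phi_i(\boldsymbol\xi^\mu)=N^{-(d+s)/2}\big[\Theta\,U_i(\boldsymbol\xi^\mu)+o(1)\big],\qquad \Theta=\frac{d!\,q_0^{(d-s)/2}}{(d-s)!!}. \tag{C.2}
$$

In this case we enlarge (C.1) by prescribing $\xi_x^0=v_x^*$ for $0<|x|\le k_0$, where $v^*$ maximizes $U$. The new sites belong to other neurons, so there is no conflict. For $\varepsilon'<\|U\|$ and large $k_0$, marked pairs satisfy $U_i(\boldsymbol\xi^\mu)\ge\|U\|-\varepsilon'>0$. Thus in every case, with high probability, $\Phi_i(\boldsymbol\xi^\mu)\ge0$ at all marked pairs with $\mu\in\mathcal T$.

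**Case (i).** Either $\Phi_i=0$ or $s=d$. Hence $P\Phi_i=o(1)$ when $P=O(N^d/\log N)$, and the recall argument of Appendix C.1 applies. The failure argument applies because $P\Phi_i\ge0$ at marked pairs.

**Case (ii).** Let $P^*=\Delta N^{(d+s)/2}/(\Theta\|U\|)$, which is the value in (7). At $P=\lfloor(1-\varepsilon)P^*\rfloor$ we have $\tau\sqrt{\log N}\to0$ and $|P\Phi_i|\le(1-\varepsilon)\Delta+o(1)$. By Proposition B.1 and (A.4), all transitions are recalled with high probability.

For any $P\ge(1+\varepsilon)P^*$, Proposition B.2(a) gives a marked neuron with $\tau Z_i^{\mu_*}+o(\tau)\ge0$. Its field is at least
$$
-\Delta-\varepsilon'+(1+\varepsilon)\Delta\big(1-\varepsilon'/\|U\|\big)-o(1).
$$
This is positive for small $\varepsilon'$, so transition $\mu_*$ fails.

**Case (iii).** Take $\varepsilon'<|\Delta|$. For $P\ge N^{1/4}$, the marked neuron of Proposition B.2(a) has field at least $-\Delta-\varepsilon'-o(1)>0$.

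Suppose $2k_0+2\le P<N^{1/4}$. Lemma A.1(b), applied to the first $N$ frames, gives $m_i^\nu(\boldsymbol\xi^{\mu_*})=r_{\nu-\mu_*}+O(N^{-1/3})$. The field of (2) is then $\sigma_i^{\mu_*}+o(1)$. A marked neuron exists with high probability, by the counting step of Proposition B.2, and it has $\sigma_i^{\mu_*}\ge-\Delta-\varepsilon'>0$. Both capacities are therefore less than $2k_0+2$ for large $N$.

**Cyclic sequences.** Replacing $\boldsymbol\xi^{P+1}$ by $\boldsymbol\xi^1$ changes only the summand $\nu=P$. Its overlap is $r_{P-\mu}+\tilde O(N^{-1/2})$, so the decomposition of the field persists with the same replacement in $\sigma_i^\mu$. The bound $\xi_i^{\mu+1}\sigma_i^\mu\ge\Delta$ holds for arbitrary signs. Every marked pair used above has $P-\mu>k_0$, so the bound $\sigma_i^\mu\ge-\Delta-\varepsilon'$ also persists. ∎

### C.3 Proof of Corollary 4

Let
$$
\Pi_l(\omega)=\sum_k\rho^{l|k|}e^{\mathrm ik\omega}=\frac{1-\rho^{2l}}{(1-\rho^l)^2+2\rho^l(1-\cos\omega)}.
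$$
The filter has $\hat w=1/\Pi_d$. Hence $g_k=\mathbf 1\{k=0\}$ and $\hat R=\Pi_1/\Pi_d^2$. By (A.1),
$$
a=e_d^2\,\frac{\Pi_1(0)}{\Pi_d(0)^2},\qquad b=\sum_{l=1}^dc_l\int_{-\pi}^{\pi}\frac{\Pi_1\Pi_l}{\Pi_d^2}\,\frac{d\omega}{2\pi}.
$$
For $l\le d$ we have $\Pi_l/\Pi_d\le d^2$. As $\rho\uparrow1$, this ratio tends to $l/d$ for $\omega\neq0$, and $\Pi_d(0)\to\infty$. So $a\to0$, and $b\to d^{-2}\sum_llc_l$ by dominated convergence.

Since $q_0=1$, the $c_l$ are the squared orthonormal Hermite coefficients of $x^d$. Therefore $\sum_llc_l=\mathbb E[(dG_0^{d-1})^2]=d^2(2d-3)!!$. It follows that $a+b\to(2d-3)!!$ and $\Gamma\to(d+1)(2d-3)!!$. Comparing (6) with (1) gives the factor $2d-1$. ∎

### C.4 Independent bits and proof of Corollary 5

For independent bits and odd $d$, we have $a=0$. For even $d$,
$$
\operatorname{var}G_0^d\ge c_2=\tfrac12\big(\mathbb E[G_0^d(G_0^2-1)]\big)^2=\tfrac12d^2e_d^2.
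$$
This gives $b\ge da$ for the DenseNet, as used in Section 2.2.

For the MixedNet, $\Phi_i=0$ and $\sigma_i^\mu=\xi_i^\mu+\lambda\xi_i^{\mu+1}$. So $\Delta_w=\lambda-1$, no padding is needed, and cyclic closure is handled as in Appendix C.2. The nonzero values of $R$ are $R_0=\lambda^2+1$ and $R_{\pm1}=\lambda$. Thus
$$
a=(\lambda+1)^2e_d^2,\qquad b=(\lambda^2+1)\operatorname{var}G_0^d,
$$
and Theorem 3 gives the stated $P_T$.

For odd $d$, $a=0$. For even $d\ge4$, $b\ge d^2a/4\ge da$. In both cases $P_S\sim P_T/(d+1)$. For $d=2$, we have $2a=2(\lambda+1)^2>2(\lambda^2+1)=b$, so the second branch of (5) applies. It is strictly smaller than $3(a+b)$ by Cauchy–Schwarz. ∎

## Appendix D. Exponential DenseNet Capacity

We prove Theorem 2. Let $H_{\mu\nu}$ be the Hamming distance between frames $\mu$ and $\nu$. At $\boldsymbol\xi^\mu$, the correct summand of (2) has modulus one, and the others total at most $e^2\sum_{\nu\ne\mu}e^{-2H_{\mu\nu}}$.

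Within $N^2$ steps all neurons are refreshed, except with probability at most $N\rho^{N^2}$. We may therefore treat $e^{O(N)}$ time segments separated by $N^2$ steps as independent, at total variation cost $e^{-\Omega(N^2)}$.

*Recall.* Let $P=\lfloor e^{(\alpha(\rho)-\varepsilon)N}\rfloor$ with $0<\varepsilon<\alpha(\rho)$. Choose $\varepsilon'>0$ so that a Hamming ball of radius $\varepsilon'N$ has at most $e^{\varepsilon N/2}$ points. Given $\boldsymbol\xi^\mu$, each value of $\boldsymbol\xi^\nu$ has probability at most $((1+\rho^{|\mu-\nu|})/2)^N$. Separate lags at most $N$ from larger ones. The probability that $H_{\mu\nu}\le\varepsilon'N$ for some $\mu\ne\nu$ is then at most
$$
e^{\varepsilon N/2}\Big[PN\Big(\frac{1+\rho}2\Big)^N+P^2\Big(\frac{1+\rho^N}2\Big)^N\Big]\to0.
$$
Off this event, the terms with $0<|\nu-\mu|\le N^2$ sum to $o(1)$.

For a fixed $\mu$, split the other times into residue classes modulo $N^2$. Within a class, given $\boldsymbol\xi^\mu$, we may treat the variables $e^{-2H_{\mu\nu}}\mathbf 1\{H_{\mu\nu}>\varepsilon'N\}$ as independent. Each is at most $e^{-2\varepsilon'N}$. Their sum $W$ has mean at most
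$$
2^{N/2}\Big(\frac{1+e^{-2}}2\Big)^N\le0.81^N.
$$
Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^{N^5W}\le2$ for large $N$. Hence $\mathbb P[W>N^{-3}]\le2e^{-N^2}$. A union bound over $\mu$ and the classes shows that all crosstalks are $o(1)$ with high probability.

*Failure.* Let $P\ge e^{(\alpha(\rho)+\varepsilon)N}$. The sequence contains $\lfloor e^{(\alpha(\rho)+\varepsilon/2)N}\rfloor$ triples of consecutive frames, separated by $N^2$ steps. We treat these triples as independent.

Suppose $\alpha(\rho)=\log(2/(1+\rho))$, and put $p=e^{-\alpha(\rho)N}$. With probability $p(1-p)$, a triple has its first two frames equal and its third different. So such a triple occurs with high probability.

Otherwise $\alpha(\rho)=\frac12\log2$. By the birthday bound, two triples have the same first frame with high probability. Given all first frames, the second frames of one such pair agree with probability $((1+\rho^2)/2)^N\to0$.

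In both cases one state has two different required successors, so no map recalls the sequence. ∎
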